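\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof for the higher degree inexact model]{A Short Proof of the Convergence Rates for the Higher Degree Inexact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inexact model, Adaptive gradient method, Fast gradient method, Backtracking, Convex optimization.}

\begin{document}

\begin{abstract}
In this paper, we give one short, self-contained proof of the two main estimates of Alkousa et al.\ \cite{A} for adaptive gradient and fast gradient methods with an inexact $(\delta,L,q)$-model. The rates are $O\left(\frac1k+\frac{\delta}{k^{q/2}}\right)$ and $O\left(\frac1{k^2}+\frac{\delta}{k^{(3q-2)/2}}\right)$, and we keep the original constants. The statement needs a correction: for every $q\in(0,2)$, the methods as printed in \cite{A} diverge on a one-dimensional quadratic. We correct them by adding a constant to the backtracking estimate when the step is computed. For $q=0$ this constant is zero. The proof treats both methods at once. It uses no result for models of degree zero, no Young inequality, and no optimization over a free parameter. With one further modification, the same estimates hold at every iteration of a single run.
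\end{abstract}

\maketitle

\section{Introduction}

First-order methods are the usual tool for large convex problems because their iterations are cheap. On smooth problems, the gradient method reduces the error as $O(1/k)$ and the fast gradient method as $O(1/k^2)$ \cite{N83}. Both analyses rest on a quadratic bound for the gap between the objective and its linearization.

Devolder, Glineur and Nesterov \cite{DGN} allowed this bound to fail by a constant $\delta$ and obtained the rates $O(1/k+\delta)$ and $O(1/k^2+k\delta)$. Gasnikov and Tyurin \cite{GT} replaced the linearization by a convex model and found the smoothness constant by backtracking. Nabou, Glineur and Necoara \cite{NGN} let the error be $\delta\|x-y\|^q$ with $q\in[0,2)$. The case $q=1$ is close to the setting of Lan \cite{Lan}. Related bounds are known for universal methods, which take as input a target accuracy \cite{N15,N25,ZG} or the diameter of the feasible set \cite{R}.

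Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh \cite{A} combined convex models, backtracking and the degree $q$. Their main results, Theorems 4.1 and 5.1, state that after $N$ iterations the error in the objective is at most
\begin{align}
&\frac{2LR^2}{N}+\frac{2(\sqrt2R)^q}{N^{q/2}}\,\delta &&\text{for the gradient method,}\label{GM}\\
&\frac{8LR^2}{(N+1)^2}+\frac{2(2\sqrt2R)^q}{N^{\frac{3q}2-1}}\,\delta &&\text{for the fast gradient method,}\label{FGM}
\end{align}
where $\frac12\|x_0-x_*\|^2\le R^2$. Their argument converts the model to degree zero by Young's inequality with a free parameter, quotes two theorems of \cite{GT}, and optimizes the parameter in each. However, the algorithm of \cite{GT} depends on that parameter, while the algorithms of \cite{A} do not. This gap cannot be filled: \emph{for $q>0$, the two theorems are false for the algorithms as printed}.

In this paper, we prove \eqref{GM} and \eqref{FGM}, for all models and all $q\in[0,2)$, after a correction of the step size. The acceptance test and the backtracking rule of \cite{A} are kept, and $L$ remains unknown to the method. For $q>0$ the corrected step depends on $R$, as does the optimized parameter in \cite{A}.

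The proof is assembled from known ideas. Its one-step inequality is the classical one for accelerated methods \cite{AT,T,GT}, written with the extra averaging of intermediate methods \cite{DGNi}. Enlarging the smoothness constant to absorb the error is the device of \cite{Lan,NGN}. The closest unified analysis is that of Gutman and Pe\~na \cite{GP}, which uses Fenchel duality and exact gradients; our bound \eqref{gam} is a form of their Lemma~1. The pull toward $x_0$ in Subsect.~\ref{sec:any} is the stabilization of Fang et al.\ \cite{F}.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{GM} and \eqref{FGM} together, by one inequality and two short inductions (Theorem~\ref{main}). This replaces the reduction in \cite{A}, its two optimizations, and the four lemmas and two theorems of \cite{GT} behind it. The correction is added on top of the backtracking estimate, so it is never doubled. This saves a factor of two, which lets us replace Young's inequality by a distinction between short and long steps.
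\item We obtain the same bounds for all $N$ in a single run (Theorem~\ref{any}). The argument of \cite{A} does not give this even after correction, because its parameter depends on $N$.
\item We show that the printed methods fail for every $q\in(0,2)$ (Example~\ref{counter}).
\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:prob} fixes the problem and Sect.~\ref{sec:model} recalls the model. Sect.~\ref{sec:main} contains the methods and the proofs. The counterexample is in Sect.~\ref{sec:counter}, and Sect.~\ref{sec:end} concludes.

\section{Problem Statement and Fundamentals}\label{sec:prob}

Let $Q\subset\mathbb R^n$ be convex and compact, and let $f:Q\to\mathbb R$ be convex with a minimizer $x_*$ and minimum value $f_*$. The norm is Euclidean. We fix $x_0\in Q$ and $R>0$ with $\frac12\|x_0-x_*\|^2\le R^2$, and we put $0^0=1$.

We need one standard fact. If $\varphi$ is convex, $\gamma>0$, and $u$ minimizes $F=\varphi+\frac\gamma2\|\cdot-w\|^2$ over $Q$, then
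\begin{equation}\label{three}
F(u)+\frac\gamma2\|x-u\|^2\le F(x),\qquad\forall x\in Q.
\end{equation}
Indeed, for $\eta\in(0,1)$ we have
\[
F(u)\le F((1-\eta)u+\eta x)\le(1-\eta)F(u)+\eta F(x)-\tfrac\gamma2\eta(1-\eta)\|x-u\|^2 .
\]
Subtract $F(u)$, divide by $\eta$, and let $\eta\to0$.

\section{Inexact $(\delta,L,q)$-model}\label{sec:model}

\begin{definition}[{\cite[Definition 3.2]{A}}]\label{def}
Let $\delta\ge0$, $L>0$ and $q\in[0,2)$. A $(\delta,L,q)$-model of $f$ assigns to each $y\in Q$ a convex function $m_y$ on $Q$ such that
\begin{equation}\label{model}
0\le f(x)-m_y(x)\le\frac L2\|x-y\|^2+\delta\|x-y\|^q,\qquad\forall x\in Q.
\end{equation}
\end{definition}

In the notation of \cite{A}, $m_y(x)=f_{\delta,L,q}(y)+\psi_{\delta,L,q}(x,y)$ and $m_y(y)=f_{\delta,L,q}(y)$. As there, we assume that the auxiliary minimization problems below have solutions.

\begin{remark}
Taking $x=y=z$ in \eqref{model} gives
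\begin{equation}\label{centre}
m_z(z)\le f(z)\le m_z(z)+\delta\cdot0^q .
\end{equation}
Thus the value $m_z(z)$ is exact when $q>0$, and accurate to $\delta$ when $q=0$.
\end{remark}

\section{Adaptive inexact gradient and fast gradient methods with $(\delta,L,q)$-model}\label{sec:main}

Algorithm~\ref{alg} describes both methods. The choice $p=1$ gives the gradient method, and $p=2$ gives the fast gradient method. The correction is the shift $\rho$.

\begin{algorithm}[H]
\caption{Adaptive inexact method with shift $\rho$.}\label{alg}
\textbf{Inputs:} $x_0\in Q$, $L_0>0$, $\delta\ge0$, $q\in[0,2)$, $p\in\{1,2\}$, $\rho\ge0$.
\begin{algorithmic}[1]
\STATE Set $u_0=x_0$.
\FOR{$k\ge1$}
\STATE Try $L_k=\frac12L_{k-1},\,L_{k-1},\,2L_{k-1},\dots$ in lines 4 and 5, and accept the first value for which
\begin{equation}\label{test}
m_{z_k}(z_k)\le m_{y_k}(z_k)+\frac{L_k}2\|z_k-y_k\|^2+\delta\|z_k-y_k\|^q .
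\end{equation}
\STATE If $k=1$, set $\tau_k=1$. Otherwise let $\tau_k$ be the unique root in $(0,1)$ of
\[
(L_k+\rho)\tau^p=(1-\tau)\gamma_{k-1}.
\]
Set $\gamma_k=(L_k+\rho)\tau_k^p$ and $\lambda_k=\tau_k^{p-1}$.
\STATE Calculate
\begin{align*}
y_k&=(1-\lambda_k)x_{k-1}+\lambda_ku_{k-1},\\
u_k&=\arg\min_{u\in Q}\Big\{\tau_km_{y_k}(u)+\frac{\gamma_k}2\|u-u_{k-1}\|^2\Big\},\\
z_k&=(1-\lambda_k)x_{k-1}+\lambda_ku_k,\qquad x_k=(1-\tau_k)x_{k-1}+\tau_ku_k .
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $\rho=0$ these are exactly the methods of \cite{A}. To see this, put $A_0=0$, $A_k=1/\gamma_k$ and $\alpha_k=\tau_k/\gamma_k$, so that $A_k=A_{k-1}+\alpha_k$ and $\tau_k=\alpha_k/A_k$. If $p=2$, then $L_k\alpha_k^2=A_k$ and $z_k=x_k$, which is Algorithm~2 of \cite{A}. If $p=1$, then $\alpha_k=1/L_k$, $y_k=u_{k-1}$ and $z_k=u_k$. So the $u_k$ are the iterates of Algorithm~1 of \cite{A}, and $x_N=A_N^{-1}\sum_{k=1}^N\alpha_ku_k$ is its output $\widehat x_N$.
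\end{remark}

We assume that $L_0\le4L$. The theorems of \cite{GT} quoted in \cite{A} assume $L_0\le L$, and for a larger $L_0$ one replaces $L$ by $L_0/4$ in the estimates. For $k\ge1$, define
\[
\sigma_k=\frac p{k+p-1},\qquad t_k=\Big(\frac{2R^2\sigma_k^p}{k^{p-1}}\Big)^{1/2},\qquad
\rho_k=\begin{cases}2\delta t_k^{q-2},&q>0,\\0,&q=0.\end{cases}
\]
For $k\ge2$ we have
\begin{equation}\label{sig}
(1-\sigma_k)\sigma_{k-1}^p\le\sigma_k^p .
\end{equation}
This is an equality for $p=1$, and it says $k^2-1\le k^2$ for $p=2$.

\subsection{Prescribed number of iterations}

The corrected form of Theorems 4.1 and 5.1 of \cite{A} is as follows.

\begin{theorem}\label{main}
Let $f$ have a $(\delta,L,q)$-model, and let $L_0\le4L$ and $N\ge1$. Then Algorithm~\ref{alg} with $\rho=\rho_N$ satisfies
\begin{equation}\label{rate}
f(x_N)-f_*\le2LR^2\sigma_N^p+2\delta N^{p-1}t_N^q .
\end{equation}
\end{theorem}

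For $p=1$ we have $\sigma_N=1/N$ and $t_N=\sqrt2R/\sqrt N$, so the right-hand side is \eqref{GM}. For $p=2$ we have $\sigma_N=2/(N+1)$ and $t_N\le2\sqrt2R/N^{3/2}$, so it is at most \eqref{FGM}.

\begin{proof}
\emph{The weights.} By \eqref{model} and \eqref{centre}, the test \eqref{test} is passed whenever $L_k\ge L$. Hence the search stops with $L_k\le\max\{L_{k-1}/2,2L\}$, and so $L_k\le2L$ for all $k\ge1$. We claim that
\begin{equation}\label{gam}
\gamma_k\le(2L+\rho)\sigma_k^p .
\end{equation}
If $\tau_k\le\sigma_k$, as happens for $k=1$, this follows from $\gamma_k=(L_k+\rho)\tau_k^p$. Otherwise $\gamma_k=(1-\tau_k)\gamma_{k-1}\le(1-\sigma_k)\gamma_{k-1}$, and it follows from \eqref{sig} by induction.

\emph{One iteration.} Put $s_k=\|z_k-y_k\|=\lambda_k\|u_k-u_{k-1}\|$ and
\begin{align*}
P_k&=f(x_k)-f_*+\frac{\gamma_k}2\big(\|u_k-x_*\|^2-\|x_0-x_*\|^2\big),\\
e_k&=f(z_k)-m_{y_k}(z_k)-\frac{L_k+\rho}2s_k^2 .
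\end{align*}
Write $m,\tau,\lambda$ for $m_{y_k},\tau_k,\lambda_k$, and let $\mu=\tau^{2-p}\in(0,1]$. Then $\mu\lambda=\tau$, $\mu(L_k+\rho)\lambda^2=\gamma_k$ and $x_k=(1-\mu)x_{k-1}+\mu z_k$. Therefore
\begin{align*}
f(x_k)&\le(1-\mu)f(x_{k-1})+\mu m(z_k)+\frac{\gamma_k}2\|u_k-u_{k-1}\|^2+\mu e_k\\
&\le(1-\tau)f(x_{k-1})+\tau m(u_k)+\frac{\gamma_k}2\|u_k-u_{k-1}\|^2+\mu e_k\\
&\le(1-\tau)f(x_{k-1})+\tau f_*+\frac{\gamma_k}2\big(\|u_{k-1}-x_*\|^2-\|u_k-x_*\|^2\big)+\mu e_k .
\end{align*}
The first line uses the convexity of $f$. The second uses the convexity of $m$ and $m\le f$. The third uses \eqref{three} at $x_*$ and $m\le f$. Since $\tau_1=1$, $u_0=x_0$, and $\gamma_k=(1-\tau_k)\gamma_{k-1}$ for $k\ge2$, we obtain
\begin{equation}\label{rec}
P_1\le e_1,\qquad P_k\le(1-\tau_k)P_{k-1}+\tau_k^{2-p}e_k\quad(k\ge2).
\end{equation}

\emph{The errors.} By \eqref{test} and \eqref{centre},
\begin{equation}\label{err}
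e_k\le\delta\cdot0^q+\delta s_k^q-\frac\rho2s_k^2 .
\end{equation}
Let $q>0$. If $s_k\le t_N$, then $\delta s_k^q\le\delta t_N^q$. If $s_k>t_N$, then $\delta s_k^q\le\delta t_N^{q-2}s_k^2=\frac\rho2s_k^2$. In both cases $e_k\le e:=\delta t_N^q$. For $q=0$ we have $e_k\le e:=2\delta$.

By induction, \eqref{rec} now gives $P_k\le e$ when $p=1$ and $P_k\le ke$ when $p=2$. Together with \eqref{gam}, this yields
\begin{equation}\label{last}
f(x_N)-f_*\le\gamma_NR^2+P_N\le2LR^2\sigma_N^p+\rho R^2\sigma_N^p+N^{p-1}e .
\end{equation}
For $q>0$, each of the last two terms equals $\delta N^{p-1}t_N^q$. For $q=0$, they equal $0$ and $2\delta N^{p-1}$. This proves \eqref{rate}.
\end{proof}

\subsection{Arbitrary number of iterations}\label{sec:any}

If $q=0$ or $\delta=0$, then $\rho_N=0$, and Theorem~\ref{main} covers the printed methods for all $N$ at once. Otherwise the shift depends on $N$. To remove this dependence, we make two changes to Algorithm~\ref{alg}.
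\begin{enumerate}
\item Iteration $k$ uses the shift $\rho=\rho_k$.
\item For $k\ge2$, each trial uses $\gamma_{k-1}/\theta_k$ in place of $\gamma_{k-1}$ and $x_0+\theta_k(u_{k-1}-x_0)$ in place of $u_{k-1}$, where
\[
\theta_k=\min\Big\{1,\ \frac{(1-\sigma_k)\gamma_{k-1}}{(L_k+\rho_k)\sigma_k^p}\Big\}\in(0,1].
\]
These substitutions are discarded if the trial is rejected.
\end{enumerate}

\begin{theorem}\label{any}
Let $f$ have a $(\delta,L,q)$-model with $q\in(0,2)$, and let $L_0\le4L$. A single run of the modified algorithm satisfies \eqref{rate} for every $N\ge1$.
\end{theorem}

\begin{proof}
By the convexity of $\|\cdot-x_*\|^2$, the substitutions do not increase $P_{k-1}$. So \eqref{rec} still holds, and so does \eqref{err} with $\rho=\rho_k$.

The choice of $\theta_k$ ensures that $\tau_k\ge\sigma_k$, with equality if $\theta_k<1$. Thus either $\tau_k=\sigma_k$, or $\gamma_k\le(1-\sigma_k)\gamma_{k-1}$. Since $\rho_k$ is nondecreasing, the induction for \eqref{gam} gives $\gamma_k\le(2L+\rho_k)\sigma_k^p$. By the computation in \eqref{last}, it remains to prove that $P_k\le\delta k^{p-1}t_k^q$.

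The concavity of $v\mapsto v^{q/2}$ gives
\begin{equation}\label{tan}
s^q\le\Big(1-\frac q2\Big)t_k^q+\frac q2\,t_k^{q-2}s^2,\qquad\forall s\ge0 .
\end{equation}
Taking $s=s_k$ and using \eqref{err}, we get $e_k\le(1-\frac q2)\delta t_k^q$. This settles $k=1$. For $k\ge2$, put $c=(1-\tau_k)(k-1)^{p-1}$. Then $c+\tau_k^{2-p}\le k^{p-1}$. Moreover, $\tau_k\ge\sigma_k$ and \eqref{sig} give
\[
c\,t_{k-1}^2=2R^2(1-\tau_k)\sigma_{k-1}^p\le2R^2\sigma_k^p=k^{p-1}t_k^2 .
\]
By \eqref{rec}, the induction hypothesis, and \eqref{tan} with $s=t_{k-1}$,
\[
P_k\le\Big(1-\frac q2\Big)\delta t_k^q\big(c+\tau_k^{2-p}\big)+\frac q2\,\delta t_k^{q-2}\,c\,t_{k-1}^2\le\delta k^{p-1}t_k^q .\qedhere
\]
\end{proof}

\begin{remark}
The assumption on $R$ is used only in \eqref{last}. For $q>0$ and an arbitrary input $R>0$, both proofs give
\[
f(x_N)-f_*\le Ld^2\sigma_N^p+\Big(1+\frac{d^2}{2R^2}\Big)\delta N^{p-1}t_N^q,\qquad d=\|x_0-x_*\|.
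\]
So the orders of convergence require no knowledge of $x_*$.
\end{remark}

\begin{remark}
The argument of \cite{A} is valid for a different correction: keep $\rho=0$ and replace the last term of \eqref{test} by the constant $\widehat\delta=(1-\frac q2)\delta t_N^q$. The proof of Theorem~\ref{main} covers this method too. By \eqref{tan}, which also holds for $q=0$, the new test is passed once $L_k\ge\widehat L:=L+q\delta t_N^{q-2}$. Hence $L_k\le2\widehat L$ and $e_k\le2\widehat\delta$. The resulting bound $2\widehat LR^2\sigma_N^p+2N^{p-1}\widehat\delta$ equals the right-hand side of \eqref{rate}.
\end{remark}

\section{Adaptive inexact methods without the shift}\label{sec:counter}

We now show that the theorems of \cite{A} cannot be kept in their printed form.

\begin{example}\label{counter}
Let $q\in(0,2)$, $p\in\{1,2\}$ and $\rho=0$. Take
\[
Q=[-1,1],\quad f(x)=\tfrac12x^2,\quad m_y(x)=\tfrac12y^2+y(x-y),\quad L=1,\quad\delta=2 .
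\]
The function $f$ is $L$-smooth, and \eqref{model} holds. Since $\frac12s^2\le2s^q$ for $0\le s\le2$, every trial passes \eqref{test}. Thus $L_k=2^{-k}L_0$, and $u_k$ is the projection onto $Q$ of $u_{k-1}-y_k/(L_k\lambda_k)$.

\emph{Both bounds fail at $N=1$.} Let $x_0=L_0=\varepsilon\in(0,1)$ and $R=\varepsilon/\sqrt2$. Then $x_1=u_1$ is the projection of $\varepsilon-2$, so $f(x_1)-f_*=\frac12$. But \eqref{GM} and \eqref{FGM} are at most $\varepsilon^2+4(2\varepsilon)^q$, which tends to $0$ with $\varepsilon$.

\emph{Neither method converges, even with $L_0=L$.} Let $x_0=L_0=1$. Then $\tau_1=1$ and $\tau_k^p=2(1-\tau_k)\tau_{k-1}^p$. If $\tau_k<\frac12$, this equation forces $\tau_k>\tau_{k-1}$. By induction, $\tau_k\ge\frac12$ for all $k$.

We claim that $u_k=(-1)^k$ and $u_kx_k\ge0$. This is true for $k=0$. If it is true for $k-1$, then $u_{k-1}y_k\ge\lambda_k$. So $y_k/(L_k\lambda_k)$ has the sign of $u_{k-1}$ and absolute value at least $2^k\ge2$. Hence $u_k=-u_{k-1}$, and $u_kx_k\ge\tau_k-(1-\tau_k)\ge0$, which proves the claim. It follows that
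\[
|x_k|+|x_{k-1}|\ge|x_k-(1-\tau_k)x_{k-1}|=\tau_k\ge\tfrac12 ,
\]
so $f(x_k)-f_*\ge\frac1{32}$ for infinitely many $k$. Larger constants therefore cannot rescue \eqref{GM} for any $q>0$, or \eqref{FGM} for any $q>\frac23$.
\end{example}

\section{Conclusion}\label{sec:end}

For $q>0$, the estimates \eqref{GM} and \eqref{FGM} fail for the printed methods of \cite{A}, because the acceptance test tolerates an error that the step does not compensate. Once the step is shifted, both estimates hold with their original constants and follow from the single recurrence \eqref{rec}. Pulling the prox-center toward the starting point makes them valid at every iteration. We have not examined the results of \cite{A} on strongly convex problems, variational inequalities and saddle points.

\end{document}
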